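\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{invariant}{Invariant}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\CP}{\mathit{CPre}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\code}{\mathit{code}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Level}{\mathsf{Level}}
\newcommand{\Close}{\mathsf{Close}}
\newcommand{\Freeze}{\mathsf{Freeze}}
\newcommand{\head}[1]{\smallskip\noindent\emph{#1}}

\title{Solving Parity Games with Quasipolynomially Many\\
Symbolic Operations and $O(\log\log d)$ Sets}
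\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-based symbolic algorithm accesses a game graph only through Boolean
operations on vertex sets and the one-step predecessor operation. Its symbolic
space is the number of sets that it stores in addition to the read-only input.
Consider parity games with $n$ vertices and $d\le n$ priorities. Chatterjee,
Dvo\v{r}\'ak, Henzinger and Svozil solved them with $n^{O(\log d)}$ symbolic
operations and $O(d\log n)$ sets, and Jurdzi\'nski, Morvan and Thejaswini lowered
the number of sets to $O(\log d)$. We reduce it by a further exponential.
Our results are as follows:
(1)~We give an algorithm that stores $\log_2\log_2 d+O(1)$ sets, performs
$n^{O(\log^2 d)}$ symbolic operations, and needs only $O(d)$ words of ordinary
memory. It labels its recursion stack with a Hadamard code and decodes the labels
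by solving games with about half as many priorities.
(2)~We reduce the number of symbolic operations to $n^{O(\log d)}$ with
$\log_2\log_2 d+O(1)$ sets, and to $n^{O(\log d/\log\log d)}$ with
$O(\log\log d)$ sets. This second algorithm uses $n^{O(\log d)}$ ordinary time
and memory. Both algorithms are deterministic.
\end{abstract}

\section{Introduction}

In this work we reduce the number of sets that a symbolic algorithm has to store
in order to solve parity games with quasi-polynomially many operations.

\head{Parity games.}
Two players move a token along the edges of a graph with $n$ vertices. Each
vertex has one of $d$ priorities, and the parity of the largest priority that
recurs forever decides the winner. Computing the winning sets is equivalent to
model checking for the modal $\mu$-calculus~\cite{EJ91}, and it is a basic step in
the synthesis of reactive systems.

\head{Set-based symbolic algorithms.}
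The graphs that arise in verification are often given implicitly, for instance
by binary decision diagrams. A set-based symbolic algorithm works with such a
description. It can combine and compare sets of vertices and compute the
predecessors of a set. It has no operation that names or selects a single vertex.

\head{Symbolic resources.}
We use the two measures studied in~\cite{CDHL17,CDHS18,JMT}: the number of
\emph{symbolic operations}, and the \emph{symbolic space}, which is the largest
number of sets stored at one time. We treat the sets that describe owners and
priorities as read-only input and do not count them. The model does not charge for
ordinary (non-symbolic) computation, but we state its cost as well.

\head{Previous results.}
The results closest to ours are the following.
\begin{compactitem}
\item \emph{Explicit algorithms.}
The recursive algorithm of McNaughton and Zielonka~\cite{McN93,Zie98} takes
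exponential time. Calude et al.~\cite{CJKLS17} obtained time $n^{O(\log d)}$.
Quasi-polynomial bounds were then also reached with progress
measures~\cite{JL17} and with variants of the recursive
algorithm~\cite{Par19,LPSW22}. Recent preprints report polynomial time;
see~\cite{Com26} and the references there. We do not use these preprints.
\item \emph{Set-based symbolic algorithms.}
Fixpoint iteration needs $n^{O(d)}$ operations and $O(d)$ sets~\cite{EL86}. In the
form given in~\cite{vDR19} it computes the winning sets with a constant number of
sets. The exponent was lowered by constant factors in~\cite{BCJLM97,CDHL17}, at
the price of more sets. Chatterjee, Dvo\v{r}\'ak, Henzinger and
Svozil~\cite{CDHS18} gave the first quasi-polynomial algorithm in this model, with
$n^{O(\log d)}$ operations and $O(d\log n)$ sets. Jurdzi\'nski, Morvan and
Thejaswini~\cite{JMT} achieved $n^{O(\log d)}$ operations with $O(\log d)$ sets.
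This is the smallest space bound for a quasi-polynomial algorithm that we know of
in the literature.
\end{compactitem}

\head{Open questions.}
A recursive algorithm keeps up to $d$ nested subgames on its stack. With
$\Theta(\log d)$ sets one can write down, in binary, the level at which each vertex
left the current subgame. Fewer sets cannot hold this information, which leads to
two questions.
\begin{compactitem}
\item \emph{Question 1.} Are $o(\log d)$ sets, for every $n$, compatible with
quasi-polynomially many symbolic operations?
\item \emph{Question 2.} If so, can the bound $n^{O(\log d)}$ on the number of
operations be kept?
\end{compactitem}

\head{Our contributions.}
The answer to both questions is yes. Let $s$ be an integer with
$1\le s\le\lceil\log d\rceil$, and let $t=\lceil(\log d)/s\rceil$. All logarithms
without a stated base are binary.
\begin{compactitem}
\item First, we give an algorithm with $s+\log t+O(1)$ sets,
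$n^{O(t\log d)}$ symbolic operations and $O(d)$ words of ordinary memory
(Theorem~\ref{thm:universal}). For $s=1$ it stores $\log\log d+O(1)$ sets.
\item Second, we reduce the number of symbolic operations to $n^{O(t)}$, again
with $s+\log t+O(1)$ sets, using $n^{O(\log d)}$ ordinary time and memory
(Theorem~\ref{thm:main}). The choice $s=1$ answers Question~2. The choice
$s=\lceil\log\log d\rceil$ gives $O(\log\log d)$ sets and
$n^{O(\log d/\log\log d)}$ operations.
\end{compactitem}
Table~\ref{tab:results} lists the bounds. We have not optimized the constants in
the exponents. In the special case $d\le\log n$ the algorithms
of~\cite{CDHS18,JMT} need only polynomially many operations, and there our gain is
in space alone: our bound is polynomial when $s=\Omega(\log d)$, but not when
$s=O(\log\log d)$ and $d$ is unbounded.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Symbolic resources for parity games with $n$ vertices and $d$ priorities.}
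\label{tab:results}
\begin{tabular}{@{}lcc@{}}
\toprule
reference & symbolic operations & symbolic space\\
\midrule
\cite{vDR19} & $n^{O(d)}$ & $O(1)$\\
\cite{CDHS18} & $n^{O(\log d)}$ & $O(d\log n)$\\
\cite{JMT} & $n^{O(\log d)}$ & $O(\log d)$\\
Theorem~\ref{thm:universal}, $s=1$ & $n^{O(\log^2 d)}$ & $\log\log d+O(1)$\\
Corollary~\ref{cor:main}(a) & $n^{O(\log d)}$ & $\log\log d+O(1)$\\
Corollary~\ref{cor:main}(b) & $n^{O(\log d/\log\log d)}$ & $2\log\log d+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\head{Techniques.}
The new ingredient is a lossy encoding of the recursion stack, together with a way
to recover what is lost. A vertex that leaves the current subgame does not record
its level. It records one symbol of a codeword for that level, and its own priority
determines which symbol. Two levels can then be confused only on a fraction of the
priorities, and the confusion is resolved by solving a game on those priorities.

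The other ingredients are known. Our recursion is that
of~\cite{McN93,Zie98} without attractors, similar to the formulation
in~\cite{ANP21}. Its analysis by separation of dominions is due to
Parys~\cite{Par19} and was developed in~\cite{LPSW22,JMT}. The schedule in
Section~\ref{sec:universal} comes from~\cite{JL17,LPSW22}. The binary encoding of a
partition, and the product bound for a recursion guided by the two players'
decompositions, appear in~\cite{JMT}. Section~\ref{sec:fewer} combines the classical
signatures~\cite{SE89,Jur00} with counterexample-guided
refinement~\cite{CGJLV03,HJM03}.

\head{Other related works.}
Jha and Chalasani~\cite{JC26} show that $O(n^2\log(nd+2))$ queries suffice to
evaluate a nested fixpoint of a black-box monotone function. Their algorithm may
query any subset of the states that it chooses. It therefore does not yield a bound on
symbolic space, where each set must be built from the input and the few sets in store.

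\section{Preliminaries}

Our notation for games and for the symbolic model is that of~\cite{CDHS18}.

\subsection{Basic Definitions}

A \emph{parity game} $G$ consists of a finite directed graph $(V,E)$ in which every
vertex has a successor, a partition $V=V_\E\cup V_\Od$ between the players $\E$ and
$\Od$, and a priority function $\alpha\colon V\to\{0,\dots,d-1\}$. The opponent of
player $z$ is $\bar z$. Even priorities are \emph{good} for $\E$ and \emph{bad} for
$\Od$, and odd priorities are good for $\Od$ and bad for $\E$. The owner of the
current vertex chooses the next edge. An infinite play is won by the player for whom
the largest priority seen infinitely often is good. The \emph{winning set} $W_z$
consists of the vertices from which $z$ can force a win. By positional
determinacy~\cite{EJ91,Zie98}, $W_\E$ and $W_\Od$ partition $V$, and each player $z$
has one memoryless strategy that wins from all of $W_z$.

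We write $V_c$ for the set of vertices of priority $c$, and $V_B=\bigcup_{c\in B}V_c$
for a set $B$ of priorities. The meaning of $V_{\le c}$, $V_{>c}$ and so on is
analogous. Throughout, $n$ is a known upper bound on $|V|$ and $4\le d\le n$. This
can be arranged by increasing $d$ or $n$.

\subsection{Symbolic Model of Computation}

An algorithm has ordinary memory, variables that hold subsets of $V$, and read-only
access to the sets $V,V_\E,V_\Od,V_0,\dots,V_{d-1}$. The \emph{symbolic operations}
are $\cup$, $\cap$, $\setminus$, the tests $\subseteq$ and $=$, and
\[
\Pre(S)=\{v\in V\mid v\text{ has a successor in }S\}.
\]
A constant number of them computes
\begin{equation}\label{eq:cpre}
\CP_z(S)=\bigl(V_z\cap\Pre(S)\bigr)\cup\bigl(V_{\bar z}\setminus\Pre(V\setminus S)\bigr),
\end{equation}
the set of vertices from which $z$ can force the next vertex to lie in $S$. The
\emph{symbolic space} is the number of set variables. To solve the game, the algorithm
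must end with $W_\E$ in one of them. A word of ordinary memory has $O(\log n)$ bits.

\subsection{Dominions}

Let $U,N\subseteq V$ be disjoint. Consider plays that start in $U$ and are stopped at
their first vertex outside $U$. Player $z$ wins a stopped play if it ends in $N$, and
infinite plays are decided by the priorities. Let $\Win_z(U,N)\subseteq U$ be the set
from which $z$ can force a win. A set $D$, possibly empty, is a
\emph{$z$-dominion over $N$} if $D\cap N=\emptyset$ and $\Win_z(D,N)=D$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{compactenum}[(a)]
\item $\Win_z(U,N)$ is a $z$-dominion over $N$ and contains every $z$-dominion
$D\subseteq U$ over $N$. Its complement in $U$ is
$\Win_{\bar z}(U,V\setminus(U\cup N))$.
\item Let $D$ be a $z$-dominion over $N$ and let $D'\subseteq D$. Then $D'$ is a
$z$-dominion over every set $N'\supseteq N\cup(D\setminus D')$ that is disjoint
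from $D'$.
\item If $D$ is a $z$-dominion over $N$ and $D'$ is a $z$-dominion over $N\cup D$,
then $D\cup D'$ is a $z$-dominion over $N$.
\item If $D$ is a $z$-dominion over $N$, then $D\subseteq\CP_z(D\cup N)$.
\end{compactenum}
\end{lemma}
\begin{proof}
For (a), turn each vertex outside $U$ into a sink won by the appropriate player and
apply positional determinacy. A winning strategy never leaves the winning set. A
strategy that witnesses a dominion $D\subseteq U$ over $N$ keeps the play in $D$ until
it reaches $N$, so it also wins on $U$. For (b), use the strategy for $D$. For (c),
use each of the two strategies on its own set; a play that enters $D$ does not return
to $D'$. For (d), consider the first move.
\end{proof}

The next lemma is the usual decomposition of a dominion at a bad priority.

\begin{lemma}\label{lem:decomp}
Let $D\subseteq V_{\le p}$ be a $z$-dominion over $N$, where $p$ is bad for $z$.
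Put $L_0=Q_1=\emptyset$ and, for $j\ge1$,
\[
L_j=\Win_z(D\setminus V_p,\,N\cup Q_j),\qquad
Q_{j+1}=D\cap V_p\cap\CP_z(N\cup Q_j\cup L_j).
\]
Both sequences are increasing. If $k$ is the least index with $Q_{k+1}=Q_k$, then
$k\le|D\cap V_p|+1$ and $Q_k\cup L_k=D$.
\end{lemma}
\begin{proof}
If $Q_j\subseteq Q_{j+1}$, then $L_j\subseteq L_{j+1}$ and so
$Q_{j+1}\subseteq Q_{j+2}$. Hence the sequences increase, and the bound on $k$ follows.
Let $M=N\cup Q_k\cup L_k$ and $Y=D\setminus M$. No vertex of $Y\cap V_p$ lies in
$\CP_z(M)$, so at these vertices $\bar z$ can avoid $M$ in the next step. By
Lemma~\ref{lem:basic}(a), $Y\setminus V_p$ is a $\bar z$-dominion over
$V\setminus((D\setminus V_p)\cup N\cup Q_k)$, a set disjoint from $M$. Let $\bar z$
combine these two strategies. A play from $Y$ then leaves $D$ at a vertex outside $N$,
or stays in $Y$ and visits $V_p$ infinitely often, or eventually follows the dominion
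strategy in $Y\setminus V_p$ forever. Player $z$ loses in each case. Since $D$ is a
$z$-dominion over $N$, we get $Y=\emptyset$.
\end{proof}

The \emph{weight} of a set $D$ is $w(D)=|D|+1$. In the setting of
Lemma~\ref{lem:decomp}, put $w_j=w(L_j\setminus L_{j-1})$. Then
\begin{equation}\label{eq:weights}
w_1+\dots+w_k=|D\setminus V_p|+k\le w(D).
\end{equation}

\section{A Recursive Algorithm with a Coded Stack}\label{sec:coded}

In this section we describe an algorithm in which the number of iterations of one loop
is left open. A rule that fixes these numbers is called a \emph{schedule}. We prove
the properties that hold for every schedule, and we choose schedules in
Sections~\ref{sec:universal} and~\ref{sec:fewer}. From now on we fix an integer $s$
with $1\le s\le\lceil\log d\rceil$ and put $K=2^s$ and $t=\lceil(\log d)/s\rceil$.

\subsection{Encoding the Stack}

\head{Key Idea.}
The recursion has one level for each priority $p$. That level collects a
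\emph{segment} $S_p$ of vertices that it attributes to the player for whom $p$ is bad.
The segment stays frozen while the lower levels run and must be released when level $p$
ends. Each vertex of $S_p$ stores only the symbol of the codeword of $p$ at the position
given by its own priority. To release $S_p$, we unfreeze the player's vertices whose
symbols match this codeword. This also unfreezes a part of each older segment $S_q$, but
only on the priorities at which the codewords of $q$ and $p$ agree. We recover that part
by solving a game on these priorities.

Two properties make the recovery exact. The older segments are \emph{supported}, so
the lost vertices are won again. Their union is \emph{closed}, so nothing else is won.
We enforce both properties by solving further games with few priorities.

\head{The Code.}
Let $P$ be a nonempty set of priorities and let $\dim P=\lceil\log_K|P|\rceil$. Number
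the elements of $P$ increasingly, starting from $0$. The base-$K$ digits of these numbers
give distinct vectors $\vec c\in\mathbb F_K^{\dim P}$ for $c\in P$, where $\mathbb F_K$
is the field with $K$ elements. For $p,q,c\in P$ define
\begin{gather*}
\code(p,c)=\langle\vec p,\vec c\,\rangle,\qquad
B(q,p)=\{c\in P\mid\code(q,c)=\code(p,c)\},\\
\B=\{B(q,p)\mid q,p\in P,\ q\ne p\}.
\end{gather*}
For $q\ne p$ the vectors of $B(q,p)$ lie in the hyperplane orthogonal to
$\vec q-\vec p$, which has $K^{\dim P-1}$ points. Also $\min P\in B(q,p)$. Therefore
\begin{equation}\label{eq:dim}
\text{every }B\in\B\text{ is nonempty and satisfies }\dim B\le\dim P-1 .
\end{equation}
If $\dim P=0$, then $|P|=1$ and $\B=\emptyset$. The set of all priorities has
dimension $t$.

\begin{example}
Let $s=1$ and $P=\{0,\dots,7\}$. The codewords of $7$ and $5$ are $01101001$ and
$01011010$, so $B(7,5)=\{0,1,4,5\}$. When $S_5$ is released, the vertices of $S_7$ with
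priorities $2,3,6,7$ stay frozen. The others are recovered from a game with four priorities.
\end{example}

\head{Algorithm Description.}
The call $\Solve(P,z,U,N)$ of Algorithm~\ref{alg:coded} is meant to return
$\Win_z(U,N)$, where $U\subseteq V_P$ and $U\cap N=\emptyset$. Each call of $\Solve$ has
its own code, namely that of $P$, and its own copies of the following variables, which
it shares with the procedures $\Level$, $\Close$ and $\Freeze$:
\begin{compactitem}
\item a fixed partition $N_\E,N_\Od$ of $V\setminus U$;
\item disjoint sets $F_\E,F_\Od\subseteq U$ of \emph{frozen} vertices, with a label
$\lambda(v)\in\mathbb F_K$ for each frozen vertex $v$ (the other vertices of $U$ are
\emph{free});
\item a set $R$ of free vertices, which holds the result of $\Level$.
\end{compactitem}
For a priority $p$ and a player $x$ we use the following abbreviations. They always refer
to the current values of the variables.
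\begin{align*}
A(p)&=\{v\text{ free}\mid\alpha(v)\le p\},\\
T_x(p)&=N_x\cup F_x\cup\{v\text{ free}\mid\alpha(v)>p\text{ and }\alpha(v)\text{ is good for }x\}.
\end{align*}
The sets $A(p)$, $T_\E(p)$ and $T_\Od(p)$ partition $V$. Level $p$ works on $A(p)$ and
regards $T_x(p)$ as won by $x$. An iteration of the loop at Line~\ref{l:round} is a
\emph{round}. Every call of $\Level$ performs a finite, positive number of rounds.

\begin{algorithm}[t]
\caption{Recursion with a Coded Stack}\label{alg:coded}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
\Proc{$\Solve(P,z,U,N)$}{
  $N_z\gets N$;\quad $N_{\bar z}\gets V\setminus(U\cup N)$;\quad $F_\E,F_\Od,R\gets\emptyset$\;
  $\Level(\max P)$\;
  \Return $R$ if $\max P$ is bad for $z$, and $U\setminus R$ otherwise\;
}
\tcp{Below, $y$ is the player for whom $p$ is bad.}
\Proc{$\Freeze(X,p)$}{
  $F_y\gets F_y\cup X$;\quad $\lambda(v)\gets\code(p,\alpha(v))$ for $v\in X$;\quad $R\gets R\setminus X$\;
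}
\Proc{$\Close(p)$}{
  \While{$X:=\Solve(B,y,A(p)\cap V_B,T_y(p))$ is nonempty for some $B\in\B$}{
    $\Freeze(X,p)$\;
  }
}
\Proc{$\Level(p)$}{
  $\Close(p)$\;
  \For{as many rounds as the schedule prescribes\label{l:round}}{
    \If{$p\ne\min P$}{
      $p'\gets\max\{c\in P\mid c<p\}$;\quad $\Level(p')$\label{l:sub}\;
      \lIf{$p'$ is good for $y$}{$R\gets A(p')\setminus R$\label{l:flip}}
      \While{$X:=\Solve(B,y,R\cap V_B,T_y(p)\cup(R\setminus V_B))\ne R\cap V_B$
             for some $B\in\B$\label{l:prune}}{
        $R\gets(R\setminus V_B)\cup X$\;
      }
      $\Freeze(R,p)$\label{l:freezeR}\;
    }
    $\Freeze(A(p)\cap V_p\cap\CP_y(T_y(p)),\,p)$\label{l:step}\;
    $\Close(p)$\;
  }
  $R\gets\{v\in F_y\cap V_{\le p}\mid\lambda(v)=\code(p,\alpha(v))\}$;\quad
  $F_y\gets F_y\setminus R$\label{l:erase}\;
  \For{each $q\in P$ with $q>p$ that is bad for $y$, in decreasing order\label{l:repair}}{
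    $\Freeze(\Solve(B(q,p),y,R\cap V_{B(q,p)},T_y(q)),\,p)$\;
  }
}
\end{algorithm}

\subsection{Correctness}\label{ss:correct}

In this subsection we fix one call of $\Solve$ and assume that the calls of $\Solve$
made from it return the correct sets. By~\eqref{eq:dim}, this assumption can later be
discharged by induction on $\dim P$. Each while-loop has at most $n$ iterations, because
every iteration shrinks $A(p)$ or $R$.

The \emph{segment} $S_p$ of a call $\Level(p)$ is the set of vertices that it has frozen
so far at Lines~\ref{l:freezeR} and~\ref{l:step} or in $\Close(p)$. Segments are used
only in the analysis and are not stored. Note that $\Level(p)$ and the calls below it
never change the status of a vertex in $V_{>p}$.

\begin{proposition}[Recovery]\label{prop:recovery}
When a call $\Level(p)$ returns, $F_\E$, $F_\Od$ and $\lambda$ are as they were at its
start, and $R=S_p$.
\end{proposition}

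We derive the proposition from the following invariant.

\begin{invariant}\label{inv}
Let $y$ be the player for whom $p$ is bad. After each execution of $\Close(p)$ in a call
$\Level(p)$ the following hold.
\begin{compactenum}
\item \emph{(Labels.)} The only change to $F_\E$, $F_\Od$ and $\lambda$ since the start
of the call is that the previously free set $S_p\subseteq V_{\le p}$ has been added to
$F_y$, with labels $\lambda(v)=\code(p,\alpha(v))$. Moreover, $R=\emptyset$.
\item \emph{(Support.)} For each $B\in\B$, the set $S_p\cap V_B$ is a $y$-dominion over
$T_y(p)\setminus(S_p\cap V_B)$.
\item \emph{(Closure.)} For each $B\in\B$, no nonempty subset of $A(p)\cap V_B$ is a
$y$-dominion over $T_y(p)$.
\end{compactenum}
\end{invariant}

\begin{lemma}\label{lem:inv}
Invariant~\ref{inv} holds as long as all calls of $\Level$ that have returned satisfy
Proposition~\ref{prop:recovery}.
\end{lemma}
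\begin{proof}
Every call starts with $R=\emptyset$. By assumption, Line~\ref{l:sub} leaves the frozen
sets and their labels unchanged and produces a set $R\subseteq A(p')$.
Line~\ref{l:freezeR} empties $R$ again. This gives (1). Part (3) is the exit condition of
$\Close(p)$, combined with Lemma~\ref{lem:basic}(a).

Part (2) holds for the empty segment. We show that it is preserved when a set $X$ is
added. Let $S$ and $T$ be the values of $S_p$ and $T_y(p)$ before the addition, so that
$S\subseteq T$ and $X\cap T=\emptyset$, and let $B\in\B$. We claim that $X\cap V_B$ is a
$y$-dominion over $T\cup(X\setminus V_B)$. At Line~\ref{l:freezeR} this is the exit
condition of the preceding loop. At Line~\ref{l:step} and in $\Close(p)$ the whole set $X$
is a $y$-dominion over $T$, and the claim follows from Lemma~\ref{lem:basic}(b).

Put $N'=(T\cup X)\setminus((S\cup X)\cap V_B)$. By the induction hypothesis and
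Lemma~\ref{lem:basic}(b), $S\cap V_B$ is a $y$-dominion over $N'$. Furthermore,
$N'\cup(S\cap V_B)=T\cup(X\setminus V_B)$. So the claim and Lemma~\ref{lem:basic}(c) show
that $(S\cup X)\cap V_B$ is a $y$-dominion over $N'$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recovery}]
We use induction on the order in which the calls return. Suppose that $\Level(p)$ reaches
Line~\ref{l:erase}. For each $q\in P$ with $q>p$, one call $\Level(q)$ is waiting at
Line~\ref{l:sub}. By Lemma~\ref{lem:inv}, the invariant holds for $p$ now, and it held for
each such $q$ when that call began to wait.

Let $I=\{q\in P\mid q>p,\ q\text{ bad for }y\}$ and $F^0=\bigcup_{q\in I}S_q$. By
Invariant~\ref{inv}(1), $F^0$ is the value of $F_y$ at the start of $\Level(p)$, the
current value is the disjoint union $F^0\cup S_p$, and Line~\ref{l:erase} produces
\begin{equation}\label{eq:erased}
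R=S_p\cup\bigcup_{q\in I}\bigl(S_q\cap V_{\le p}\cap V_{B(q,p)}\bigr).
\end{equation}
The loop at Line~\ref{l:repair} only moves vertices from $R$ back to $F_y$, and it gives
them the labels that they had before Line~\ref{l:erase}. So it suffices to show that it
moves no vertex of $S_p$ and every other vertex of $R$. This is trivial if $I=\emptyset$.
Otherwise let $q^*=\min I$. For $q\in I$ let
\[
H_q=N_y\cup\{v\text{ free}\mid\alpha(v)>q\text{ and }\alpha(v)\text{ is good for }y\}.
\]
This set has not changed since $\Level(q)$ started, and $H_q\subseteq H_{q^*}$. Throughout
the loop we have $T_y(q)=H_q\cup F_y$. When $\Level(q)$ began to wait, the value of
$T_y(q)$ was
\[
M_q=H_q\cup\bigcup_{q'\in I,\ q'\ge q}S_{q'} .
\]

\emph{No vertex of $S_p$ is moved.}
Consider the iteration for $q$, and assume inductively that $F_y\subseteq F^0$. The set $X$
that is moved is a $y$-dominion over $T_y(q)$ and is contained in
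$(F^0\cup S_p)\cap V_{B(q,p)}$. The set $M_{q^*}=H_{q^*}\cup F^0$ contains
$T_y(q)\cup(X\setminus S_p)$ and is disjoint from $S_p$. By Lemma~\ref{lem:basic}(b),
$X\cap S_p$ is a $y$-dominion over $M_{q^*}$. When $\Level(q^*)$ began to wait, all
vertices of $S_p$ were free, so $X\cap S_p$ was a subset of $A(q^*)\cap V_{B(q,p)}$.
Invariant~\ref{inv}(3) for $q^*$ gives $X\cap S_p=\emptyset$.

\emph{Every other vertex is moved.}
Consider the iteration for $q$, and assume inductively that $S_{q'}\subseteq F_y$ for all
$q'\in I$ with $q'>q$. Let $Y=S_q\cap R$ be the part of $S_q$ that is still missing. Then
$M_q\setminus Y\subseteq T_y(q)$, and $T_y(q)$ is disjoint from $Y$. By~\eqref{eq:erased}
we have $Y\subseteq S_q\cap V_{B(q,p)}$. Invariant~\ref{inv}(2) for $q$ and
Lemma~\ref{lem:basic}(b) show that $Y$ is a $y$-dominion over $T_y(q)$. By
Lemma~\ref{lem:basic}(a), $Y\subseteq\Win_y(R\cap V_{B(q,p)},T_y(q))$. Hence
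$S_q\subseteq F_y$ after this iteration.
\end{proof}

It remains to check that enforcing support and closure does not harm the progress of the
recursion. Consider a call $\Level(p)$, where $p$ is bad for $y$. A set $D$ is an
\emph{$x$-dominion of the call} if, at the start of the call, $D\subseteq A(p)$ and $D$ is
an $x$-dominion over $T_x(p)$. The call \emph{awards} its final segment to $y$ and the rest
of its initial set $A(p)$ to $\bar y$. It \emph{secures} an $x$-dominion $D$ if it awards
all of $D$ to $x$. The \emph{subcall} of a round is the call at Line~\ref{l:sub}. By
Proposition~\ref{prop:recovery}, after Line~\ref{l:flip} the set $R$ is exactly what the
subcall awarded to $y$.

\begin{proposition}[Progress]\label{prop:progress}
Consider a call $\Level(p)$, where $p$ is bad for $y$.
\begin{compactenum}[(a)]
\item Let $D$ be a $\bar y$-dominion of the call. Then $D\cap S_p=\emptyset$ when the first
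round starts. If $D\cap S_p=\emptyset$ when a round starts, then $D\setminus V_p$ is a
$\bar y$-dominion of its subcall. If the subcall secures this dominion, then
$D\cap S_p=\emptyset$ when the round ends.
\item Let $D$ be a $y$-dominion of the call. Let $L_j$ and $Q_j$ be given by
Lemma~\ref{lem:decomp}, with $N$ the initial value of $T_y(p)$. If
$L_{j-1}\cup Q_j\subseteq S_p$ when a round starts, then $L_j\setminus S_p$ is a
$y$-dominion of its subcall and has weight at most $w_j$. If the subcall secures this
dominion, then $L_j\cup Q_{j+1}\subseteq S_p$ when the round ends.
\end{compactenum}
If $p=\min P$, then $D\setminus V_p=\emptyset$ and all references to the subcall are to be
omitted.
\end{proposition}
\begin{proof}
Since $U\subseteq V_P$, at the start of a subcall we have
\begin{equation}\label{eq:down}
A(p')=A(p)\setminus V_p,\qquad T_y(p')=T_y(p),\qquad
T_{\bar y}(p')=T_{\bar y}(p)\cup(A(p)\cap V_p).
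\end{equation}

(a) Additions to $S_p$ do not change $T_{\bar y}(p)$. So as long as $D\cap S_p=\emptyset$,
Lemma~\ref{lem:basic}(a) gives $D\subseteq\Win_{\bar y}(A(p),T_{\bar y}(p))$. A set frozen
at Line~\ref{l:step} or in $\Close(p)$ is a $y$-dominion over $T_y(p)$ inside $A(p)$. It
therefore lies in the complementary set $\Win_y(A(p),T_y(p))$ and avoids $D$.
By~\eqref{eq:down} and Lemma~\ref{lem:basic}(b), $D\setminus V_p$ is a $\bar y$-dominion of
the subcall. If it is secured, then $R\cap D=\emptyset$ after Line~\ref{l:flip}. The loop
that follows only shrinks $R$, so Line~\ref{l:freezeR} freezes no vertex of $D$.

(b) Let $D'=L_j\setminus S_p\subseteq L_j\setminus L_{j-1}$, evaluated at the start of the
round. The set $T_y(p)=N\cup S_p$ contains $N\cup Q_j\cup(L_j\setminus D')$. By
Lemma~\ref{lem:basic}(b), $D'$ is a $y$-dominion over $T_y(p)$, and by~\eqref{eq:down} it
is a $y$-dominion of the subcall. If it is secured, then $D'\subseteq R$ after
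Line~\ref{l:flip}. The loop at Line~\ref{l:prune} preserves this inclusion: the set
$D'\cap V_B$ is a $y$-dominion over $T_y(p)\cup(R\setminus V_B)$ by
Lemma~\ref{lem:basic}(b), so it lies in $X$ by Lemma~\ref{lem:basic}(a). After
Line~\ref{l:freezeR} we thus have $Q_j\cup L_j\subseteq S_p$. Line~\ref{l:step} then
freezes all vertices of $Q_{j+1}$ that are not yet in $S_p$.
\end{proof}

Finally, the two sets $\Win_x(U,N_x)$, for $x\in\{\E,\Od\}$, are dominions of the call
$\Level(\max P)$ and partition $U$. Consequently,
\begin{equation}\label{eq:top}
\text{if $\Level(\max P)$ secures both sets, then $\Solve(P,z,U,N)$ returns $\Win_z(U,N)$.}
\end{equation}

\subsection{Symbolic Resources}

Nested calls of $\Solve$ can share their set variables, because a vertex carries
information only for the innermost call to which it belongs.

\begin{proposition}\label{prop:resources}
Algorithm~\ref{alg:coded} can be implemented with $s+\log t+O(1)$ sets and, apart from the
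schedule, $O(d)$ words of ordinary memory. If every call of $\Solve$ performs at most $\rho$
rounds, not counting those of nested calls of $\Solve$, then the number of symbolic
operations is $(\rho n)^{O(t)}$.
\end{proposition}
\begin{proof}
By~\eqref{eq:dim}, at most $t+1$ calls of $\Solve$ are running at any time. Let
$U_1\supseteq\dots\supseteq U_r$ be their sets $U$, from the outermost call to the
innermost. For each vertex $v$ we keep four fields:
\begin{compactenum}[(i)]
\item the largest $i$ with $v\in U_i$, or $0$ if there is none;
\item the membership of $v$ in the sets $F_\E$, $F_\Od$ and $R$ of the $i$-th call;
\item the label of $v$ in the $i$-th call, if $v$ is frozen there;
\item if $i<r$, one bit that says whether $v$ lies in $N_\E$ or in $N_\Od$ of the $r$-th call.
\end{compactenum}
Each bit position of each field is stored as one set. These are
$\lceil\log(t+2)\rceil+s+O(1)$ sets.

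Suppose that the $r$-th call invokes $\Solve(B,y,U',N')$. At each of the three places where
this happens, all vertices of $U'$ are free, and either all or none of them lie in $R$. So
their fields can be overwritten, and one bit of ordinary memory suffices to restore them on
return. Moreover, $N'\setminus U_r=N_y$ at all three places. Hence field (iv) is already
correct outside $U_r$, and it has to be written only on $U_r\setminus U'$, where it was
unused. No other set has to be kept across a call of $\Solve$ or $\Level$.

Whether a vertex lies in $A(p)$, in $T_x(p)$, in $V_B$ or in the set at Line~\ref{l:erase}
is determined by its fields and its priority. We build each such set one priority at a time,
with $O(1)$ scratch sets and $O(d\log d)$ operations. Writing a field on a given set,
including the labels in $\Freeze$, is possible within the same bounds.

A running call of $\Solve$ needs $O(|P|)$ words for $P$ and for the counters of its levels.
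Since $K^{t-1}<d$, the sizes of the sets $P$ on the stack add up to at most
$d+K^{t-1}+\dots+K+1\le3d$.

A call of $\Solve$ contains at most $\rho$ calls of $\Level$. Each while-loop evaluates its
condition at most $n+1$ times, with at most $|\B|\le d^2$ calls of $\Solve$ each time. So a
call of $\Solve$ directly executes $O(\rho nd^2)$ steps and nested calls. The nesting depth
is at most $t+1$ and $d\le n$, which gives the bound.
\end{proof}

\section{Implementing the Algorithm with Universal Trees}\label{sec:universal}

We now run Algorithm~\ref{alg:coded} with a schedule that does not depend on the game. It
corresponds to the succinct universal trees of~\cite{JL17}, as used in~\cite{LPSW22,JMT}.

\head{The Universal Schedule.}
Define sequences of integers by $\Sigma_0=(0)$ and
$\Sigma_i=\Sigma_{i-1}\cdot(i)\cdot\Sigma_{i-1}$, and let $\kappa=\lceil\log(n+1)\rceil$.
Every call of $\Level$ receives two \emph{precisions} $i_\E$ and $i_\Od$. In each call of
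$\Solve$, the call $\Level(\max P)$ receives $i_\E=i_\Od=\kappa$. A call $\Level(p)$, where
$p$ is bad for $y$, performs one round for each entry $i$ of $\Sigma_{i_y}$. The subcall of
that round receives precision $i$ for $y$ and precision $i_{\bar y}$ for $\bar y$.

\begin{lemma}\label{lem:seq}
If $w_1,\dots,w_k$ are positive integers with sum at most $2^i$, then $\Sigma_i$ has a
subsequence $i_1,\dots,i_k$ with $w_j\le2^{i_j}$ for all $j$.
\end{lemma}
\begin{proof}
We use induction on $i$. If $i=0$, then $k\le1$ and the claim is clear. Let $i>0$. If the sum
is at most $2^{i-1}$, use one copy of $\Sigma_{i-1}$. Otherwise let $j$ be least with
$w_1+\dots+w_j>2^{i-1}$, and match $w_j$ with the middle entry. The numbers before $w_j$ have
sum at most $2^{i-1}$, and so do the numbers after it. Match them within the two copies of
$\Sigma_{i-1}$.
\end{proof}

\begin{lemma}\label{lem:universal}
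Assume that nested calls of $\Solve$ are correct. Under the universal schedule, a call of
$\Level$ secures each of its $x$-dominions of weight at most $2^{i_x}$, for both players $x$.
\end{lemma}
\begin{proof}
We use induction on $p$. For $x=\bar y$, Proposition~\ref{prop:progress}(a) and the induction
hypothesis apply to every round, so $D\cap S_p=\emptyset$ at the end. For $x=y$,
inequality~\eqref{eq:weights} and Lemma~\ref{lem:seq} yield $k$ rounds such that the $j$-th
of them passes a precision $i_j$ for $y$ with $w_j\le2^{i_j}$. The segment only grows. By
Proposition~\ref{prop:progress}(b) and the induction hypothesis, it contains
$L_j\cup Q_{j+1}$ after the $j$-th of these rounds. For $j=k$ this set is $D$.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $4\le d\le n$, $1\le s\le\lceil\log d\rceil$ and $t=\lceil(\log d)/s\rceil$. Parity games
with at most $n$ vertices and $d$ priorities can be solved deterministically with
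$s+\log t+O(1)$ sets, $n^{O(t\log d)}$ symbolic operations, and $O(d)$ words of ordinary memory.
\end{theorem}
\begin{proof}
Run $\Solve(\{0,\dots,d-1\},\E,V,\emptyset)$ with the universal schedule. Every set has weight
at most $2^\kappa$. By Lemma~\ref{lem:universal}, \eqref{eq:top} and induction on $\dim P$,
all calls of $\Solve$ are correct.

Within one call of $\Solve$, a round is determined by its level and by the positions chosen in
the sequences $\Sigma_i$ at that level and above. Consider the $h\le d$ of these levels that
are bad for one player. There are $\binom{\kappa+h}{\kappa}\le(d+1)^\kappa$ non-increasing
sequences of $h$ precisions. The value $j$ occurs $2^{i-j}$ times in $\Sigma_i$, so each such
sequence arises from at most $2^\kappa$ choices of positions. Taking both players together, we
get $\rho\le d\,(2d+2)^{2\kappa}=n^{O(\log d)}$. The schedule needs $O(1)$ words for each
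running call of $\Level$. Proposition~\ref{prop:resources} now gives the bounds.
\end{proof}

\section{Reducing the Number of Symbolic Operations}\label{sec:fewer}

In this section we remove the factor $\log d$ from the exponent in
Theorem~\ref{thm:universal}, at the cost of a constant number of additional sets.

\head{Key Idea.}
For a game that is known explicitly, there is a schedule with polynomially many rounds per
call of $\Solve$. We do not know the input game, so we work with a quotient of it. We compute
schedules for the quotient in ordinary memory and replay the resulting set operations on the
input game. Either the replay proves that the solution of the quotient is correct, or it
produces a set that refines the quotient. The classes of the quotient are never stored as sets.
They are rebuilt on demand from the sequences of operations that separated them.

\begin{theorem}\label{thm:main}
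Let $4\le d\le n$, $1\le s\le\lceil\log d\rceil$ and $t=\lceil(\log d)/s\rceil$. Parity games
with at most $n$ vertices and $d$ priorities can be solved deterministically with
$s+\log t+O(1)$ sets and $n^{O(t)}$ symbolic operations. The ordinary time and memory are
$n^{O(\log d)}$.
\end{theorem}

The choices $s=1$ and $s=\lceil\log\log d\rceil$ give the following bounds.

\begin{corollary}\label{cor:main}
Let $4\le d\le n$. With $n^{O(\log d)}$ ordinary time and memory, parity games with at most $n$
vertices and $d$ priorities can be solved using
\begin{compactenum}[(a)]
\item $\log\log d+O(1)$ sets and $n^{O(\log d)}$ symbolic operations, or
\item $2\log\log d+O(1)$ sets and $n^{O(\log d/\log\log d)}$ symbolic operations.
\end{compactenum}
\end{corollary}

\subsection{Short Programs for a Known Game}

\begin{lemma}\label{lem:short}
Every call of $\Solve$ has a schedule under which it returns the correct set, and under which it
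and all nested calls of $\Solve$ perform at most $d(n+1)^2$ rounds each.
\end{lemma}
\begin{proof}
By induction on $\dim P$, we may give such schedules to the nested calls of $\Solve$. Consider a
call $\Level(p)$ with dominions $D_\E$ and $D_\Od$ of the two players, and let
$h=|\{c\in P\mid c\le p\}|$. We show by induction on $h$ that the call can secure both with at
most $h\,w(D_\E)\,w(D_\Od)$ rounds, including the rounds of the lower levels.

Let $p$ be bad for $y$, apply Lemma~\ref{lem:decomp} to $D_y$, and perform $k$ rounds. If $h>1$,
schedule the subcall of round $j$ so that it secures $D_{\bar y}\setminus V_p$ and
$L_j\setminus S_p$. By Proposition~\ref{prop:progress} and induction on $j$, these sets are
dominions of the subcall, and in the end $D_{\bar y}$ and $D_y$ are secured.
By~\eqref{eq:weights}, the number of rounds is at most
\[
k+\sum_{j=1}^k(h-1)\,w(D_{\bar y})\,w_j\ \le\ h\,w(D_{\bar y})\,w(D_y).
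\]
Apply this to $\Level(\max P)$ and the two sets in~\eqref{eq:top}.
\end{proof}

\head{Signatures.}
Such a schedule may give a wrong result on a different game. We therefore also compute sets that
certify the result. Fix a player $z$. For $0\le c\le d$, call a set $X$ \emph{$c$-valid} if
$X\cap V_{<c}$ is a $z$-dominion over $X\cap V_{\ge c}$. The set $W_z$ is $d$-valid. The
\emph{children at $c$} of a $(c+1)$-valid set $X$ are defined as follows.
\begin{compactitem}
\item If $c$ is good for $z$, the only child is $X_1=X$.
\item If $c$ is bad for $z$, apply Lemma~\ref{lem:decomp} with $p=c$, $D=X\cap V_{\le c}$ and
$N=X\cap V_{>c}$. The children are $X_j=N\cup Q_j\cup L_j$ for $j=1,\dots,k$.
\end{compactitem}
By Lemmas~\ref{lem:basic} and~\ref{lem:decomp}, the children are $c$-valid subsets of $X$, and
the last child is $X$.

For $v\in W_z$ put $X^d(v)=W_z$. Then $v\in\CP_z(X^d(v))$ by Lemma~\ref{lem:basic}(d). For
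$c=d-1,\dots,0$, let $X^c(v)$ be the first child $X_j$ of $X^{c+1}(v)$ at $c$ with
$v\in\CP_z(X_j)$, and let $j_c(v)=j$. This child exists because the last child is $X^{c+1}(v)$.
Write $\sigma_c(v)=(j_{d-1}(v),\dots,j_c(v))$, and order these tuples lexicographically.

\begin{lemma}\label{lem:signature}
Let $v_0\in W_z$ and $v_{i+1}\in X^0(v_i)$ for all $i\ge0$. Then the largest priority that occurs
infinitely often in $v_0,v_1,\dots$ is good for $z$.
\end{lemma}
\begin{proof}
Let $v\in W_z$, let $u\in X^0(v)\subseteq W_z$, and let $c=\alpha(u)$. We claim that
$\sigma_c(u)\le\sigma_c(v)$, with strict inequality if $c$ is bad for $z$. Let $e\ge c$, and
suppose that $j_{e'}(u)=j_{e'}(v)$ for all $e'>e$. Then $X^{e+1}(u)=X^{e+1}(v)$, and
$u\in X^0(v)\subseteq X^e(v)$. There are three cases.
\begin{compactitem}
\item If $e>c$, then $u\in\CP_z(X^e(v))$ by $e$-validity and Lemma~\ref{lem:basic}(d). Hence
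$j_e(u)\le j_e(v)$.
\item If $e=c$ is good for $z$, then $j_e(u)=j_e(v)=1$.
\item If $e=c$ is bad for $z$, then $u\in Q_j$ for $j=j_e(v)$. Hence $j\ge2$ and
$u\in\CP_z(X_{j-1})$, so $j_e(u)<j_e(v)$.
\end{compactitem}
This proves the claim. Now let $c$ be the largest priority that occurs infinitely often. From some
point on all priorities are at most $c$, so by the claim $\sigma_c(v_i)$ no longer increases. If
$c$ were bad for $z$, then $\sigma_c(v_i)$ would decrease infinitely often, which is impossible.
\end{proof}

\head{Programs.}
A \emph{program} is a finite sequence of instructions without tests. Each instruction applies
$\cup$, $\cap$, $\setminus$ or $\Pre$ to input sets or set variables and assigns the result to a
variable. All variables are initially empty, and the \emph{output} is the value assigned last. A
program can be run on every game with priorities in $\{0,\dots,d-1\}$.

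\begin{lemma}\label{lem:programs}
There are $m=s+\log t+O(1)$ and $\ell=n^{O(t)}$ with the following property. For every game with
at most $n$ vertices and $d$ priorities, every player $z$ and every $v\in W_z$, there is a program
$\pi_v$ with $m$ variables and at most $\ell$ instructions that, on this game, computes $X^0(v)$
and then applies formula~\eqref{eq:cpre} to it. Given the game explicitly, $\pi_v$ can be
constructed in time $n^{O(\log d)}$.
\end{lemma}
\begin{proof}
Compute $W_z$ by one call of $\Solve$. Then, for each bad priority $c$ in decreasing order, obtain
$X^c(v)$ from $X^{c+1}(v)$ by running the recurrence of Lemma~\ref{lem:decomp} up to the index
$j_c(v)$. This takes at most $n+d$ further calls of $\Solve$. Besides the sets used by $\Solve$,
only the current sets $X^{c+1}(v)$, $Q_j$, $L_j$ and $O(1)$ scratch sets are needed. Run all calls
with the schedules of Lemma~\ref{lem:short}, record the assignments to set variables, and discard
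the tests. Proposition~\ref{prop:resources} gives the bounds on $m$ and $\ell$.

To construct the program, simulate this computation on the explicit game. The indices $j_c(v)$ and
the schedules are determined by $n^{O(t)}$ sets of the form $\Win_x(U,N)$. Each of them is obtained
from a parity game with at most $n$ vertices and $d$ priorities, and such games can be solved in
time $n^{O(\log d)}$~\cite{CJKLS17}. Finally, $t=O(\log d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\head{Quotient Games.}
Let $G$ be the input game and let $\Lambda$ be a list of programs. Call two vertices equivalent if
they have the same owner and priority and if no program in $\Lambda$ has an output on $G$ that
contains exactly one of them. The equivalence classes are called \emph{cells}. In ordinary memory,
a cell is described by its owner, its priority and one bit for each program. A set $S$
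\emph{splits} a cell $C$ if both $C\cap S$ and $C\setminus S$ are nonempty.

The \emph{quotient} $\widehat G$ has the cells as vertices, with their owners and priorities. It has
an edge from $C$ to $C'$ if $C\cap\Pre(C')\ne\emptyset$. Every cell has a successor, so
$\widehat G$ is a parity game with at most $n$ vertices. Algorithm~\ref{alg:refine} refines it until
no split is found.

\begin{algorithm}[t]
\caption{Refinement with Short Programs}\label{alg:refine}
\DontPrintSemicolon
$\Lambda\gets$ the empty list; the cells are the nonempty sets $V_z\cap V_c$\;
\While{true}{
  determine the edges of $\widehat G$\;
  in ordinary memory, solve $\widehat G$ and construct the program $\pi_C$ of
  Lemma~\ref{lem:programs} for every vertex $C$ of $\widehat G$\;
  \eIf{some nonempty prefix $\pi$ of some $\pi_C$ has an output on $G$ that splits a cell}{
    append $\pi$ to $\Lambda$ and update the descriptions of the cells\;
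  }{
    \Return the union of the cells that $\E$ wins in $\widehat G$\;
  }
}
\end{algorithm}

\begin{proposition}[Correctness]\label{prop:refine-correct}
Algorithm~\ref{alg:refine} returns $W_\E$ after at most $n$ iterations.
\end{proposition}
\begin{proof}
Every iteration but the last increases the number of cells. Consider the last iteration and one of
its programs $\pi_C$. We claim that if an instruction produces the set $\widehat S$ of cells on
$\widehat G$, then it produces $\bigcup\widehat S$ on $G$. The input sets correspond in this way,
and the Boolean operations preserve the correspondence. Suppose that the instruction applies $\Pre$
to a set that is $\widehat Z$ on $\widehat G$ and $Z=\bigcup\widehat Z$ on $G$. By the definition of
the edges, $\widehat S$ consists of the cells that meet $\Pre(Z)$. The set $\Pre(Z)$ is the output
of a prefix, so it splits no cell. Hence $\Pre(Z)=\bigcup\widehat S$, and the claim follows by
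induction.

Let $C$ be a cell that $z$ wins in $\widehat G$. There we have $C\in\CP_z(X^0(C))$. By the claim,
$C\subseteq\CP_z(\bigcup X^0(C))$ in $G$. So from every vertex of $C$, player $z$ can force the next
vertex into a cell of $X^0(C)$, and $z$ wins that cell in $\widehat G$ as well. If $z$ always plays
in this way, then the cells $C_0,C_1,\dots$ visited by the play satisfy $C_{i+1}\in X^0(C_i)$. By
Lemma~\ref{lem:signature}, applied to $\widehat G$, player $z$ wins the play. Thus, for both players
$z$, every cell won by $z$ in $\widehat G$ is contained in $W_z$. The cells cover $V$, so the
returned set is $W_\E$.
\end{proof}

\begin{proposition}[Symbolic resources]\label{prop:refine-cost}
Algorithm~\ref{alg:refine} can be implemented with $m+O(1)$ sets, $(n\ell)^{O(1)}$ symbolic
operations, and $n^{O(\log d)}$ ordinary time and memory.
\end{proposition}
\begin{proof}
Every program in $\Lambda$, and every prefix that is tested, starts from the input sets alone and
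uses at most $m$ variables. In particular, it does not refer to any cell. So all these programs can
be run, one after another, in the same $m$ variables.

To build a cell, put $V_z\cap V_c$ into one further variable. For each of the fewer than $n$ programs
in $\Lambda$, run the program and intersect this variable with the output or with its complement.
This takes $O(n(\ell+m))$ operations. With $O(1)$ further variables we can test an edge of
$\widehat G$, test whether the output of a prefix splits a cell, and accumulate the final union.

One iteration makes at most $n^2$ edge tests. It considers at most $n\ell$ prefixes and tests each
against at most $n$ cells. These tests also yield the descriptions of the new cells. There are at
most $n$ iterations, so the number of symbolic operations is polynomial in $n$ and $\ell$. The bound
on ordinary time, and hence on memory, follows from Lemma~\ref{lem:programs}.
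\end{proof}

Since $m=s+\log t+O(1)$ and $\ell=n^{O(t)}$, Propositions~\ref{prop:refine-correct}
and~\ref{prop:refine-cost} prove Theorem~\ref{thm:main}.

\section{Conclusion}

We have shown that $\log\log d+O(1)$ sets suffice to solve parity games with $n^{O(\log d)}$
symbolic operations. For $s=1$, the only part of the symbolic state that is not of constant size is
the field that records the nesting depth of $\Solve$. We do not know whether it can be removed, that
is, whether a constant number of sets is compatible with quasi-polynomially many operations. We also
leave open whether $O(\log\log d)$ sets are compatible with polynomially many operations.

\end{document}
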